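\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\rank}{rank}

\title{Eigenvalue Counts for the Karim--Solomonik Preconditioners\\ via a Single KKT Solve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two spectral theorems of Karim and Solomonik on preconditioned interior point methods for convex quadratic programming. For a problem with $n$ variables and $m_1$ equality constraints, their two preconditioners leave at most $n-m_1$ and $m_1$ non-unit eigenvalues, respectively. The original analysis inverts a KKT matrix blockwise and proves a rank lemma for each preconditioner. We instead examine the one KKT solve that a product with the reduced matrix requires. The first preconditioner is exact when the primal part of the solution vanishes, and the second when the dual part vanishes. These parts lie in spaces of dimensions $n-m_1$ and $m_1$, which gives both bounds. The same equations determine the exact multiplicity of the unit eigenvalue.
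\end{abstract}

\section{Introduction}\label{sec:intro}
Interior point methods are a standard tool for the convex quadratic program
\begin{equation}\label{qp}
\begin{aligned}
\underset{x\in\mathbb{R}^n}{\text{minimize}}\quad & \tfrac12x^THx+c^Tx\\
\text{subject to}\quad & Ax=b,\quad Cx\ge d.
\end{aligned}
\end{equation}
Here $H\in\mathbb{R}^{n\times n}$ is symmetric positive-definite (SPD), $A\in\mathbb{R}^{m_1\times n}$ has rank $m_1\le n$, and $C\in\mathbb{R}^{m_2\times n}$ is arbitrary. Most of their work goes into a sequence of Karush--Kuhn--Tucker (KKT) systems whose matrices differ only in a diagonal block $D\in\mathbb{R}^{m_2\times m_2}$.

Karim and Solomonik~\cite{KS} factorize the fixed part $F$ of these systems once. They then run the conjugate gradient method (CG) on the reduced matrix
\begin{equation}\label{KF}
K_F=D-\begin{bmatrix}C&0\end{bmatrix}F^{-1}\begin{bmatrix}C^T\\0\end{bmatrix},
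\qquad
F=\begin{bmatrix}-H&A^T\\A&0\end{bmatrix},
\end{equation}
with a low- or a high-degree-of-freedom preconditioner,
\begin{equation}\label{precs}
P_L=D,\qquad P_H=D+CH^{-1}C^T.
\end{equation}
Their main theoretical result~\cite[Theorems 4.3 and 4.5]{KS} is that the preconditioned matrix has at most $n-m_1$ non-unit eigenvalues with $P_L$, and at most $m_1$ with $P_H$.

In this work, we obtain both bounds from one dimension count, by exhibiting eigenvectors for the eigenvalue $1$. The count needs no formula for $F^{-1}$, no projector, no null-space basis, and no rank lemma. Table~\ref{tab} compares it with the original proof, which is the only published one we know, and with the shortest alternatives we could assemble from the saddle point literature.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|p{7.7cm}|c}
Approach & Needed before counting eigenvalues & Covers\\ \hline
Original proof~\cite{KS} & block formula for $F^{-1}$; two rank lemmas & $P_L$, $P_H$\\ \hline
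Projector & block formula for $F^{-1}$; scaling by $H^{1/2}$; rank of an orthogonal projector & $P_L$, $P_H$\\ \hline
Null-space identity & block formula for $F^{-1}$; a second formula using the reduced Hessian & $P_L$, $P_H$\\ \hline
Nullity theorem & equal nullities of complementary blocks of $F$ and $F^{-1}$ & $P_L$\\ \hline
This work & the two block rows of $F$ & $P_L$, $P_H$\\ \hline
\end{tabular}
\caption{Routes to the eigenvalue counts. The first four are reviewed in section~\ref{sec:prior}.}\label{tab}
\end{table}

One clause of the original statements needs correcting. They give the multiplicity of the eigenvalue $1$ as an equality, whereas the proofs in~\cite{KS} establish a lower bound, and only that bound is needed for CG. Theorem~\ref{thm} proves the lower bound and all the other conclusions under the original hypotheses. In section~\ref{sec:exact}, we show that the equality can fail and determine when it holds.

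\section{Background on the reduced system}\label{sec:background}
After the slack variables are eliminated, a primal-dual interior point step for~\eqref{qp} solves a system with the matrix
\[
\begin{bmatrix}-H&A^T&C^T\\A&0&0\\C&0&D\end{bmatrix},
\]
in which $K_F$ is the Schur complement of $F$. The block $F$ is nonsingular: if $Hx=A^Ty$ and $Ax=0$, then $x^THx=0$, so $x=0$ and then $y=0$.

In an interior point method, $D$ has positive diagonal entries. The theorems of~\cite{KS} allow any nonzero entries, and so do we. If some are negative, $P_L^{1/2}$ denotes a complex diagonal square root. Eigenvalues are counted with algebraic multiplicity.

We quote one result, and use it only to pass from eigenvalues to iteration counts. If $K$ and $P$ are SPD and $P^{-1/2}KP^{-1/2}$ has $r$ distinct eigenvalues, then in exact arithmetic CG with preconditioner $P$ solves any system with matrix $K$ in at most $r$ iterations~\cite[section 5.1, Theorem 5.4]{NW}.

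\section{Earlier analyses of the Schur complement}\label{sec:prior}
We review the existing tools for comparison. None of the results in this section is used in our proofs.

\subsection{Explicit inverses}
The proof in~\cite{KS} starts from the block formula for $F^{-1}$, whose leading block is $-H^{-1}(H-\bar H_A)H^{-1}$ with $\bar H_A=A^T(AH^{-1}A^T)^{-1}A$. One lemma bounds the rank of $\bar H_A$. A second bounds the rank of $H-\bar H_A$ by finding null vectors. Each bound is then carried through a matrix product to one of the preconditioned matrices.

Standard identities can replace the two lemmas. For instance, $H^{-1/2}\bar H_AH^{-1/2}$ is an orthogonal projector of rank $m_1$; compare the treatment of double saddle point systems by Beik and Benzi~\cite{BB}. Alternatively, $H^{-1}(H-\bar H_A)H^{-1}=Z(Z^THZ)^{-1}Z^T$ when the columns of $Z$ form a basis of $\ker A$; see Benzi, Golub, and Liesen~\cite[section 3]{BGL}. Both routes still compute the leading block of $F^{-1}$ and then rewrite it to expose its rank.

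\subsection{Nullity arguments}
The nullity theorem of Gustafson~\cite{Gu} and Fiedler and Markham~\cite{FM} states that complementary blocks of a matrix and its inverse have equal nullity. Applied to the zero block of $F$, it shows that the leading block of $F^{-1}$ has rank $n-m_1$, which settles the case of $P_L$. Beik, Greif, and Trummer~\cite{BGT} prove related nullity bounds for double saddle point matrices.

Our use of the equation $Ax=0$ is the first step of the usual proof of the nullity theorem; see Strang and Nguyen~\cite{SN}. Reading unit eigenvectors off block equations is also familiar from the analysis of constraint preconditioners by Keller, Gould, and Wathen~\cite{KGW}. What we add is that $P_L$ and $P_H$ correspond to the primal and dual parts of the same solve, so that this one step handles both.

\section{Our approach: a single KKT solve}\label{sec:approach}

\subsection{Products with the reduced matrix}
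Given $v\in\mathbb{R}^{m_2}$, write
$F^{-1}\bigl(\begin{smallmatrix}C^Tv\\0\end{smallmatrix}\bigr)=\bigl(\begin{smallmatrix}-x\\y\end{smallmatrix}\bigr)$.
Thus $x\in\mathbb{R}^n$ and $y\in\mathbb{R}^{m_1}$ depend linearly on $v$ and form the unique solution of
\begin{equation}\label{solve}
Hx+A^Ty=C^Tv,\qquad Ax=0.
\end{equation}
By the definitions~\eqref{KF} and~\eqref{precs}, with~\eqref{solve} substituted for $C^Tv$ in the last line,
\begin{equation}\label{three}
\begin{aligned}
P_Lv&=Dv,\\
K_Fv&=Dv+Cx,\\
P_Hv&=Dv+Cx+CH^{-1}A^Ty.
\end{aligned}
\end{equation}

\subsection{Spectra of the preconditioned matrices}
We state the two theorems of~\cite{KS} together, since they now share a proof.

\begin{theorem}[Karim and Solomonik]\label{thm}
Let $H\in\mathbb{R}^{n\times n}$ be SPD, let $A\in\mathbb{R}^{m_1\times n}$ have rank $m_1$, let $C\in\mathbb{R}^{m_2\times n}$, and let $D\in\mathbb{R}^{m_2\times m_2}$ be diagonal and nonsingular. Define $K_F$, $P_L$, and $P_H$ by~\eqref{KF} and~\eqref{precs}, and put $\bar H_A=A^T(AH^{-1}A^T)^{-1}A$.
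\begin{enumerate}
\item[(1)] The matrix $P_L^{-1/2}K_FP_L^{-1/2}$ has the eigenvalue $1$ with multiplicity at least $\max(0,m_2-(n-m_1))$. Its other eigenvalues, at most $n-m_1$ in number, are the values $1+\lambda$ for the nonzero eigenvalues $\lambda$ of
\[
X=P_L^{-1/2}CH^{-1}(H-\bar H_A)H^{-1}C^TP_L^{-1/2}.
\]
\item[(2)] If $P_H$ is SPD, then $P_H^{-1/2}K_FP_H^{-1/2}$ has the eigenvalue $1$ with multiplicity at least $\max(0,m_2-m_1)$. Its other eigenvalues, at most $m_1$ in number, are the values $1-\lambda$ for the nonzero eigenvalues $\lambda$ of
\[
Y=P_H^{-1/2}CH^{-1}\bar H_AH^{-1}C^TP_H^{-1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By~\eqref{three}, $K_Fv=P_Lv$ whenever $x=0$, and $K_Fv=P_Hv$ whenever $y=0$. The linear maps $v\mapsto x$ and $v\mapsto y$ take values in $\ker A$ and $\mathbb{R}^{m_1}$, so their kernels have codimension at most $n-m_1$ and $m_1$, respectively. Since $K_Fv=Pv$ says that $P^{-1/2}K_FP^{-1/2}$ fixes $P^{1/2}v$, both counts follow.

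To identify $X$ and $Y$, multiply the first equation of~\eqref{solve} by $\bar H_AH^{-1}$. As $\bar H_Ax=0$ and $\bar H_AH^{-1}A^T=A^T$, we get $A^Ty=\bar H_AH^{-1}C^Tv$, and hence $Hx=(H-\bar H_A)H^{-1}C^Tv$. With these values, \eqref{three} says that the preconditioned matrices are $I+X$ and $I-Y$.
\end{proof}

The first paragraph of the proof contains both bounds, and uses nothing about $H$ beyond the existence of $H^{-1}$ and $F^{-1}$. The elimination step in the second paragraph serves only to recover the notation of~\cite{KS}. The iteration bounds of that paper now follow in the usual way.

\begin{corollary}\label{cor}
Suppose that $D$ has positive diagonal entries. In exact arithmetic, CG solves a system with matrix $K_F$ within $n-m_1+1$ iterations using $P_L$, and within $m_1+1$ iterations using $P_H$.
\end{corollary}

\begin{proof}
Both preconditioners are SPD. So is $K_F$, because it is symmetric and
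\begin{equation}\label{energy}
v^T(K_F-P_L)v=(Hx+A^Ty)^Tx=x^THx\ge0.
\end{equation}
By Theorem~\ref{thm}, the preconditioned matrices have at most $n-m_1+1$ and $m_1+1$ distinct eigenvalues. The CG result of section~\ref{sec:background} applies.
\end{proof}

\subsection{Exact multiplicities}\label{sec:exact}
The words ``at least'' cannot be dropped from Theorem~\ref{thm}. Take $n=2$, $m_1=m_2=1$, $H=I$, $D=1$, $A=[1\ \ 0]$, and $C=[c_1\ \ c_2]$. Then
\[
P_L=1,\qquad K_F=1+c_2^2,\qquad P_H=1+c_1^2+c_2^2.
\]
Both lower bounds are zero. Yet $1$ is an eigenvalue in part (1) when $C=[1\ \ 0]$, and in part (2) when $C=[0\ \ 1]$. In general, the exact multiplicity is found by checking that our proof misses no eigenvector.

\begin{proposition}\label{prop}
In each part of Theorem~\ref{thm}, suppose that the preconditioner is SPD. Let the columns of $Z$ form a basis of $\ker A$. The multiplicity of the eigenvalue $1$ is exactly
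\[
m_2-\rank(CZ)\quad\text{for }P_L,
\qquad
m_2-\rank(CH^{-1}A^T)\quad\text{for }P_H.
\]
Hence the lower bound in Theorem~\ref{thm} is attained if and only if $CZ$, respectively $CH^{-1}A^T$, has full rank. Both bounds are attained when $\rank C=n$, as for the bound constraints $C=I$ and $C=[I\ \ {-I}]^T$.
\end{proposition}

\begin{proof}
The preconditioned matrix is real and symmetric, so the multiplicity is $\dim\ker(K_F-P)$. By~\eqref{three} and~\eqref{energy}, $K_Fv=P_Lv$ if and only if $x=0$. Similarly,
\[
v^T(P_H-K_F)v=(Hx+A^Ty)^TH^{-1}A^Ty=(A^Ty)^TH^{-1}(A^Ty),
\]
so $K_Fv=P_Hv$ if and only if $y=0$. Since~\eqref{solve} has a unique solution, $x=0$ exactly when $C^Tv$ lies in the range of $A^T$, that is, when $Z^TC^Tv=0$. Likewise, $y=0$ exactly when $AH^{-1}C^Tv=0$. This gives the two formulas. The remaining claims hold because $Z$ and $H^{-1}A^T$ consist of $n-m_1$ and $m_1$ independent columns, and a matrix $C$ of rank $n$ preserves their independence.
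\end{proof}

\section{Conclusion}\label{sec:conc}
Both eigenvalue bounds of Karim and Solomonik can be read from the three lines of~\eqref{three}. The matrix $K_F$ differs from $P_L$ through a primal vector with $n-m_1$ degrees of freedom, and from $P_H$ through a dual vector with $m_1$ entries.

The same equations bear on a point raised in the conclusion of~\cite{KS}, namely that $P_H$ must be modified when $H$ is only positive semi-definite and $F$ is nonsingular. The standard augmented Lagrangian shift~\cite{GG} suffices for the eigenvalue count. For $\gamma>0$, the matrix $H_\gamma=H+\gamma A^TA$ is SPD, since $u^TH_\gamma u=0$ gives $Hu=0$ and $Au=0$, and so $(u,0)\in\ker F$. Because $Ax=0$, replacing $H$ by $H_\gamma$ changes neither the solution of~\eqref{solve} nor $K_F$. Theorem~\ref{thm} then shows that, for positive $D$, the preconditioner $D+CH_\gamma^{-1}C^T$ leaves at most $m_1$ non-unit eigenvalues. We have not studied the cost of applying it.

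\begin{thebibliography}{10}

\bibitem{BB}
{\sc F.~P.~A. Beik and M.~Benzi}, {\em Iterative methods for double saddle point systems}, SIAM Journal on Matrix Analysis and Applications, 39 (2018), pp.~902--921.

\bibitem{BGT}
{\sc F.~P.~A. Beik, C.~Greif, and M.~Trummer}, {\em On the invertibility of matrices with a double saddle-point structure}, Linear Algebra and its Applications, 699 (2024), pp.~403--420.

\bibitem{BGL}
{\sc M.~Benzi, G.~H. Golub, and J.~Liesen}, {\em Numerical solution of saddle point problems}, Acta Numerica, 14 (2005), pp.~1--137.

\bibitem{FM}
{\sc M.~Fiedler and T.~L. Markham}, {\em Completing a matrix when certain entries of its inverse are specified}, Linear Algebra and its Applications, 74 (1986), pp.~225--237.

\bibitem{GG}
{\sc G.~H. Golub and C.~Greif}, {\em On solving block-structured indefinite linear systems}, SIAM Journal on Scientific Computing, 24 (2003), pp.~2076--2092.

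\bibitem{Gu}
{\sc W.~H. Gustafson}, {\em A note on matrix inversion}, Linear Algebra and its Applications, 57 (1984), pp.~71--73.

\bibitem{KS}
{\sc S.~Karim and E.~Solomonik}, {\em Efficient preconditioners for interior point methods via a new Schur complement-based strategy}, arXiv:2104.12916, 2021. Statements and numbering refer to the arXiv version.

\bibitem{KGW}
{\sc C.~Keller, N.~I.~M. Gould, and A.~J. Wathen}, {\em Constraint preconditioning for indefinite linear systems}, SIAM Journal on Matrix Analysis and Applications, 21 (2000), pp.~1300--1317.

\bibitem{NW}
{\sc J.~Nocedal and S.~J. Wright}, {\em Numerical Optimization}, Springer, New York, second~ed., 2006.

\bibitem{SN}
{\sc G.~Strang and T.~Nguyen}, {\em The interplay of ranks of submatrices}, SIAM Review, 46 (2004), pp.~637--646.

\end{thebibliography}
\end{document}
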